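# Optimistic Soft Q-Learning Is an Interior-Point Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of the soft Q-learning loss is known to split into a policy gradient and a value-fitting gradient. We ask what the second term does to the policy. It contains a logarithmic barrier, weighted by how much the value is overestimated, and this barrier combines with the policy gradient into the gradient of Karmarkar's potential function. We prove that on-policy soft Q-learning, started optimistically with a small temperature and a smaller stepsize, follows a path of weighted centers of the MDP's linear program. The result covers sampled updates and smooth networks with linearly independent last-layer features. It holds while the limiting values stay strictly dual feasible, which for a table is forever. Along the path, all actions at a state have nearly the same Q-value, and each is played with probability inversely proportional to its slack.

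The barrier can be worth an exponential factor. We compare two tabular dueling heads under the expected gradient flow. If the head subtracts the mean advantage, the barrier survives, and learning takes polynomial time on every MDP, from any start distribution. If it subtracts the log-partition function, which gives the usual actor-critic method, the barrier cancels. Learning can then take exponential time on episodes of length three, at every critic learning rate, however optimistic the critic is.

## 1 Introduction

Soft Q-learning and actor-critic methods make closely related updates. Schulman, Chen and Abbeel (2017) showed that the expected gradient of the soft Q-learning loss is a policy gradient plus the gradient of a squared value error. They offered this as a partial explanation of why Q-learning finds good policies while its estimates are far from correct.

It is tempting to read the value term as bookkeeping for the critic. In an ordinary Q-network, however, the value is the log-sum-exp of the outputs that define the policy, so fitting the value also moves the policy. This paper works out where it moves it. When values are too high, the value term pushes the policy away from the boundary of the simplex, as the barrier of an interior-point method does. The overestimation serves as the barrier weight, and learning anneals it.

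Earlier equivalences compare gradients or fixed points. Here we identify the trajectory of the sampled algorithm. We also get explicit bounds in a regime where the available ones are weak. Guarantees for softmax policy gradients with entropy regularization are exponential in the inverse temperature (Labbi et al., 2026). The polynomial guarantees of Agarwal et al. (2021) and Labbi et al. (2026) for unpreconditioned methods change the objective or the policy parameterization, and need an exploratory start distribution. We show that the value term of the unmodified loss makes both unnecessary.

Section 2 solves the bandit case in closed form. Section 3 collects standard background. Section 4 extracts the barrier from the loss gradient, and Section 5 proves the path-following theorem. Section 6 proves the separation between the two dueling heads.

Throughout, the reference policy $\bar\pi$ is uniform and targets are one-step. A star denotes an optimal quantity for the *unregularized* problem.

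## 2 Bandit Setting

Consider arms with mean rewards $r_a$, estimates $q_a$, and the Boltzmann policy $\pi_a\propto e^{q_a/\tau}$. On-policy gradient descent on the squared error has the mean dynamics
$$\dot q_a=-\pi_a(q_a-r_a),\qquad q_a(0)=B>\max_b r_b .$$
Each $q_a$ decreases and stays above $r_a$. The quantity
$$I_a=\int_{q_a}^{B}\frac{e^{-x/\tau}}{x-r_a}\,dx$$
starts at zero and has derivative $1/\sum_b e^{q_b/\tau}$, so it is the same for all arms. Substituting $x=q_a+\tau y$ and solving for $e^{q_a/\tau}$ gives, at every positive time,
$$\pi_a\ \propto\ \int_0^{(B-q_a)/\tau}\frac{e^{-y}}{q_a-r_a+\tau y}\,dy. \tag{1}$$

When $\tau$ is small compared with $B-q_a$ and $q_a-r_a$, this integral is about $1/(q_a-r_a)$. The differences $q_a-q_b=\tau\log(\pi_a/\pi_b)$ are then of order $\tau$, so all estimates are near one number $v$. Hence
$$\pi_a\,(v-r_a)\approx\mu\qquad\text{for a number $\mu$ that does not depend on }a.$$
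This is the equation of the central path for maximizing $\pi\cdot r$ over the simplex, with dual variable $v$. Section 5 proves the corresponding statement for MDPs.

## 3 Soft Q-Learning and the Linear Program

### 3.1 Value Functions

The MDP has $S$ states, all reachable from the start distribution $\rho$, and $A\ge2$ actions. Rewards lie in $[0,1]$ and have means $r(s,a)$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Rows of the transition matrix $P$ may sum to less than one. The missing mass ends the episode, and the terminal value is zero.

The occupancy measure of a policy is $d_\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$, with state marginal $d_\pi(s)$. The return and the regularized return are
$$J(\pi)=H\,d_\pi\cdot r,\qquad \eta(\pi)=J(\pi)-\tau H\sum_s d_\pi(s)\,\mathrm{KL}(\pi\|\bar\pi)(s).$$
For a function $Q$, define
$$V_Q(s)=\tau\log\frac1A\sum_a e^{Q(s,a)/\tau},\qquad \pi_Q=\bar\pi\,e^{(Q-V_Q)/\tau},\qquad \mathcal TQ=r+\gamma PV_Q .$$
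We write $g=Q-\mathcal TQ$ for the Bellman error and $m(s,a)=d_{\pi_Q}(s,a)\,g(s,a)$ for its on-policy weighting.

### 3.2 Weighted Centers

The occupancy measures are exactly the nonnegative solutions of $\sum_a d(s,a)-\gamma (P^{\top}d)(s)=(1-\gamma)\rho(s)$, so maximizing $J$ is a linear program. Its dual minimizes $\rho\cdot v$ subject to nonnegativity of the *slacks*
$$\sigma_v(s,a)=v(s)-r(s,a)-\gamma (Pv)(s,a),$$
and every dual feasible $v$ satisfies $v\ge V^*$ (Puterman, 1994). Multiplying the constraints by an arbitrary $v$ gives
$$\rho\cdot v-J(\pi)=H\,d_\pi\cdot\sigma_v. \tag{2}$$
For $v=V_Q$ we have $\sigma_v=g-\tau\log(\pi_Q/\bar\pi)$, so
$$\rho\cdot V_Q-\eta(\pi_Q)=H\sum_{s,a}m(s,a). \tag{3}$$

Suppose $\sigma_v>0$. Define the *inverse-slack policy* by $\hat\pi_v(a|s)\propto1/\sigma_v(s,a)$, and let $\hat d_v$ be its occupancy measure. Then
$$\hat d_v(s,a)\,\sigma_v(s,a)=\mu_v(s),\qquad\text{where}\quad \mu_v(s)=\frac{\hat d_v(s)}{\sum_b 1/\sigma_v(s,b)}>0. \tag{4}$$
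It follows that $\hat d_v$ is the unique maximizer, over occupancy measures, of
$$d\cdot r+\sum_s\mu_v(s)\sum_a\log d(s,a).$$
Indeed, by (2) this objective is a constant plus $\sum_{s,a}(\mu_v\log d-\sigma_v d)$, and (4) maximizes each summand. Thus $(\hat d_v,v)$ is a weighted center in the sense of Megiddo (1989), with duality gap $HA\sum_s\mu_v(s)$.

Any interior primal-dual pair is a center for some choice of weights. The content of (4) is that the weights agree across the actions at each state, which determines the policy from $v$.

### 3.3 Networks and Updates

One step of on-policy soft Q-learning draws $(s,a)$ with probability $d_{\pi_Q}(s,a)$, using a rollout of geometric length. If the episode has already ended, there is no update. Otherwise the algorithm observes a reward $R$ and a next state $s'$, and sets
$$\theta\leftarrow\theta-\alpha\,\big(Q_\theta(s,a)-R-\gamma V_{Q_\theta}(s')\big)\nabla Q_\theta(s,a). \tag{5}$$
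The expected step is $-\alpha G$, where $G=\sum_{s,a}m(s,a)\nabla Q_\theta(s,a)$.

We consider networks with parameters $\theta=(\phi,\omega)$ of the form
$$Q_\theta(s,a)=W_\phi(s)+\psi_\phi(s,a)\cdot\omega,\qquad \sum_a\psi_\phi(s,a)=0, \tag{6}$$
where $W$ and $\psi$ are twice continuously differentiable in $\phi$. With smooth activations, this includes the mean-subtracted dueling network of Wang et al. (2016).

It also includes an ordinary network $Q(s,a)=\mathbf w_a\cdot h(s)$ with trainable features $h$. To see this, change coordinates orthogonally from $(\mathbf w_a)_a$ to $A^{-1/2}\sum_a\mathbf w_a$, which joins $\phi$, and the deviations from the mean, which form $\omega$. Orthogonal changes of coordinates preserve (5). A table is the case of fixed one-hot features.

## 4 Soft Q-Learning Gradient Equals Potential Gradient

This section shows that $G$ consists of a policy gradient, a log-barrier gradient, and a term that fits the mean action value. Write $\pi_\theta$ and $V_\theta$ for the Boltzmann policy and value of $Q_\theta$, so that $Q_\theta=V_\theta+\tau\log(\pi_\theta/\bar\pi)$. Averaging this identity uniformly over actions gives
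$$V_\theta(s)=W_\phi(s)+\tau b_\theta(s),\qquad\text{where}\quad b_\theta(s)=-\frac1A\sum_a\log\big(A\pi_\theta(a|s)\big). \tag{7}$$
The function $b_\theta$ is the logarithmic barrier of the simplex.

Next define the overestimation at $s$, with $V$ and $\mathcal TQ$ frozen at their current values:
$$u_\theta(s)=V(s)-\Big(\sum_a\pi_\theta(a|s)\,\mathcal TQ(s,a)-\tau\,\mathrm{KL}(\pi_\theta\|\bar\pi)(s)\Big).$$
Thus $-\nabla u_\theta(s)$ is the one-step regularized policy gradient at $s$. At the current parameters, $u=\sum_a\pi g$. Since $\sum_a\nabla\pi=0$, we also have $\nabla u=\sum_a g\nabla\pi$. Therefore
$$
\begin{aligned}
G&=\sum_s d_\pi(s)\sum_a\pi g\,\big(\tau\nabla\log\pi_\theta+\nabla V_\theta\big)\\
&=\sum_s d_\pi(s)\big[\tau\nabla u_\theta+u\,\nabla V_\theta\big] &&\text{(the split of Schulman et al.)}\\
&=\sum_s d_\pi(s)\big[\tau\nabla u_\theta+\tau u\,\nabla b_\theta+u\,\nabla W_\phi\big] &&\text{(by (7)).}
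\end{aligned}
$$
The parameters $\omega$ do not enter $W_\phi$. When $u>0$, their gradient is therefore
$$G_\omega=\frac\tau A\sum_s d_\pi(s)\,u(s)\ \nabla_\omega\Big[A\log u_\theta(s)-\sum_a\log\pi_\theta(a|s)\Big]. \tag{8}$$
The bracket is the potential function of Karmarkar (1984) for the problem at state $s$, with the regularized objective in place of a linear one and with $V(s)$ as the dual bound. Equation (8) is exact at every temperature.

Schulman et al. use a different head in their experiments, in which $V_\theta$ is a separate output of the network. The last-layer policy weights then do not enter $V_\theta$, so they receive the policy gradient and no barrier. Section 6 measures the cost.

## 5 Soft Q-Learning and the Central Path

Equation (8) concerns a single step. We now show that the whole run behaves like a path-following method: $\omega$ keeps the policy centered while $\phi$ updates the dual variable. The limiting dynamics are
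$$\dot\phi=-F(\phi),\qquad F(\phi)=A\sum_s\mu_{W_\phi}(s)\,\nabla W_\phi(s). \tag{9}$$
Neither the temperature nor the advantage features appear in (9).

### 5.1 Following the Path

> **Theorem 1.** Let $\bar\phi$ solve (9) on $[0,T]$, and put $v_t=W_{\bar\phi(t)}$. Suppose that for each $t\in[0,T]$,
>
> (i) $\sigma_{v_t}>0$, and
>
> (ii) $\omega\mapsto\psi_{\bar\phi(t)}\cdot\omega$ maps onto the functions whose sum over actions is zero at every state.
>
> There is a constant $C$, depending only on the MDP, the network, $\bar\phi(0)$ and $T$, with the following property. Let $\alpha,\tau,\delta\in(0,1)$ satisfy $\epsilon:=\tau+\alpha/\tau\le\delta/C$. Run (5) for $K=\lfloor T/\alpha\rfloor$ steps from $(\bar\phi(0),0)$, producing $Q_k$ and Boltzmann policies $\pi_k$. With probability at least $1-\delta$,
> $$\max_{k\le K}\max_{s,a}\big|Q_k(s,a)-v_{\alpha k}(s)\big|^2+\alpha\sum_{k<K}\big\|d_{\pi_k}-\hat d_{v_{\alpha k}}\big\|_1^2\ \le\ \frac{C\epsilon}{\delta}.$$

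Zero last-layer weights and a common bias $B>H$ give $\omega=0$ and make (i) true initially. For the networks of Section 3.3, (ii) holds when the feature vectors $h(s)$ are linearly independent.

**Proof.** Below, $C$ denotes constants with the stated dependence. Choose $R_0>0$ so that (i) and (ii) hold on the closed $R_0$-neighborhood $\mathcal N$ of the path. For $\phi\in\mathcal N$, write $\sigma=\sigma_{W_\phi}$, and let $\zeta(\phi)$ be the minimum-norm solution of
$$\psi_\phi(s,a)\cdot\zeta=-\log\sigma(s,a)+\frac1A\sum_b\log\sigma(s,b).$$
The choice $\omega=\tau\zeta(\phi)$ makes the Boltzmann policy equal to $\hat\pi_{W_\phi}$. The maps $\zeta$, $F$ and $\phi\mapsto\hat d_{W_\phi}$ are continuously differentiable near $\mathcal N$, so they are bounded and Lipschitz on $\mathcal N$. Extend $\zeta$ to a bounded Lipschitz map on the whole space.

Define
$$e_k=\omega_k-\tau\zeta(\phi_k),\qquad x_k=\phi_k-\bar\phi(\alpha k),\qquad U_k=\frac{\|e_k\|^2}{2\tau}+\frac{\|x_k\|^2}{2}.$$
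Then $U_0\le C\tau$. Let $\nu$ be the first $k\le K$ with $U_k>R_0^2/2$, or $\infty$ if there is none. Fix $k<\min(\nu,K)$, condition on the past, and drop the index $k$. We have $\phi\in\mathcal N$, and $\omega$ is bounded, so the step (5) has norm at most $C\alpha$. Both $Q$ and $V_Q$ are within $C\|\omega\|$ of $W_\phi$. We therefore have
$$\|g-\sigma\|_\infty\le C\|\omega\|,\qquad \|\omega\|\le C\tau+\|e\|,\qquad \|e\|\le \tau/2+U, \tag{10}$$
where the last bound is the AM–GM inequality.

*A measure of centrality.* Put $y(s,a)=\psi_\phi(s,a)\cdot e/\tau$ and
$$D=\sum_{s,a}d_\pi(s,a)\,\sigma(s,a)\,y(s,a).$$
By the definition of $\zeta$, we have $\pi\propto\exp(y)/\sigma$ at each state. Hence the distribution $p\propto\pi\sigma$ is the softmax of $y$. Since $y$ sums to zero over actions, Pinsker's inequality gives
$$\sum_a p\,y=\sum_a(p-\bar\pi)\log p=\mathrm{KL}(p\|\bar\pi)+\mathrm{KL}(\bar\pi\|p)\ge\|p-\bar\pi\|_1^2 .$$
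The policies $\pi$ and $\hat\pi_{W_\phi}$ are the normalizations of $p/\sigma$ and $\bar\pi/\sigma$, and $\sigma$ is bounded above and away from zero on $\mathcal N$. It follows that
$$\sum_s d_\pi(s)\,\|\pi(\cdot|s)-\hat\pi_{W_\phi}(\cdot|s)\|_1^2\le CD.$$
For any two policies, the constraints of the linear program imply
$$\|d_\pi-d_{\pi'}\|_1\le\sum_s d_\pi(s)\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1+\gamma\|d_\pi-d_{\pi'}\|_1 .$$
By Cauchy–Schwarz, we conclude that
$$\|d_\pi-\hat d_{W_\phi}\|_1^2\le CD. \tag{11}$$

*The centering step.* The increment of $e$ has norm at most $C\alpha$ and mean $-\alpha\sum d_\pi g\,\psi_\phi+O(\alpha\tau)$. Replacing $g$ by $\sigma$ and using (10),
$$\mathbb E\,\Delta\frac{\|e\|^2}{2\tau}\le-\alpha D+C\alpha\Big(\frac{\|\omega\|\|e\|}{\tau}+\|e\|+\frac\alpha\tau\Big)\le-\alpha D+C\alpha(U+\epsilon).$$

*The dual step.* By (4), $F(\phi)=\sum\hat d_{W_\phi}\,\sigma\,\nabla W_\phi$. Also $\nabla_\phi Q=\nabla W_\phi+O(\|\omega\|)$. By (10) and (11), the mean increment of $\phi$ is $-\alpha F(\phi)+\alpha\,O(\sqrt D+\|\omega\|)$. The increment of $\bar\phi$ is $-\alpha F(\bar\phi)+O(\alpha^2)$. Since $F$ is Lipschitz,
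$$\mathbb E\,\Delta\frac{\|x\|^2}{2}\le C\alpha\|x\|\big(\|x\|+\sqrt D+\|\omega\|\big)+C\alpha^2\le\frac\alpha2D+C\alpha(U+\epsilon).$$

*Combining the steps.* Let
$$M_k=\epsilon+U_{k\wedge\nu}+\frac\alpha2\sum_{j<k\wedge\nu}D_j.$$
The last two bounds show that $(1+C\alpha)^{-k}M_k$ is a nonnegative supermartingale, and $M_0\le C\epsilon$. By the maximal inequality, with probability at least $1-\delta$ we have $M_k\le C_1\epsilon/\delta$ for all $k\le K$, for a constant $C_1$. If $C_1\epsilon/\delta\le R_0^2/2$, then $\nu=\infty$ on this event. Finally,
$$|Q_k(s,a)-v_{\alpha k}(s)|^2\le C\big(\|x_k\|^2+\|\omega_k\|^2\big)\le CM_k,$$
and (11) gives $\|d_{\pi_k}-\hat d_{v_{\alpha k}}\|_1^2\le C(D_k+U_k)$. Summing the latter over $k$ completes the proof. ∎

### 5.2 Where the Path Leads

For a table, (9) reads $\dot v=-\mu_v$. A dueling network with a tabular value stream follows the same path at $A$ times the speed, for any advantage features satisfying (ii).

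> **Theorem 2.** The solution of $\dot v=-\mu_v$ with $v_0\equiv B>H$ exists for all time and has positive slacks. It satisfies
> $$\int_0^\infty\big(J^*-J(\hat\pi_{v_t})\big)\,dt\le HSAB .$$
> If $\rho_{\min}=\min_s\rho(s)>0$, then also $v_t\to V^*$ and
> $$J^*-J(\hat\pi_{v_t})\le HSAB\,e^{-\rho_{\min}t/(HA)}.$$

**Proof.** Initially $\sigma\ge B/H-1>0$. By (4),
$$\dot\sigma(s,a)=-\mu(s)+\gamma(P\mu)(s,a)\ge-\sigma(s,a),$$
so $\sigma_{v_t}\ge e^{-t}\sigma_{v_0}$. Also $V^*\le v_t\le B$. On bounded time intervals the solution thus stays in a compact subset of $\{\sigma>0\}$, so it exists for all time.

Let $X=\sum_s(v-V^*)(s)$, which lies in $[0,SB]$. The duality gap is
$$\Gamma=\rho\cdot v-J(\hat\pi_v)=HA\sum_s\mu(s)=-HA\dot X.$$
It is at least $J^*-J(\hat\pi_v)$, and integrating gives the first bound.

We also have $\Gamma\ge\rho\cdot(v-V^*)\ge\rho_{\min}X$, so $X\le SBe^{-\rho_{\min}t/(HA)}$. For an optimal action $a^*$ at $s$, we have $\mu(s)\le\sigma(s,a^*)\le(v-V^*)(s)$. Hence $\Gamma\le HAX$, which gives the second bound. ∎

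So with a full-support start distribution, the policy along the path converges to optimality at a linear rate, while $Q(s,a)$ approaches $V^*(s)$ for *every* action. The error in the Q-values is the entire advantage.

Theorem 1 has two limits. First, a value stream that generalizes can leave the feasible set. For example, take two equally likely one-step states with rewards $1$ and $0$, and one shared value. That value heads toward $1/2$ and crosses the boundary at $1$, after which the theorem says nothing. Second, the constant $C$ is not claimed to be polynomial in the problem size or in $T$. The next section gives explicit bounds.

## 6 Dueling Heads: Mean vs Log-Partition

We now take tables $w(s)$ and $f(s,a)$, initialized at $w\equiv B$ and $f\equiv0$, and combine them in one of two ways:
$$\text{mean head:}\quad Q=w+f-\frac1A\sum_bf(\cdot,b),\qquad\qquad\text{log-partition head:}\quad Q=w+f-V_f .$$
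The heads represent the same functions, start at the same function, and are trained on the same loss. With relative learning rate $c>0$ on $w$, both expected gradient flows have $\dot w(s)=-c\sum_bm(s,b)$, and
$$\dot f(s,a)=-m(s,a)+\begin{cases}\dfrac1A\sum_bm(s,b)&\text{mean head,}\\[2mm] \pi(a|s)\sum_bm(s,b)&\text{log-partition head.}\end{cases} \tag{12}$$
The difference between the two lines is exactly the barrier term of Section 4.

The mean head with $c=1/A$ is a plain Q-table. The log-partition head is the entropy-regularized one-step actor-critic. Up to rescaling time and $c$, it covers every value-loss coefficient, including the coefficient $1/\tau$ that Schulman et al. identify with soft Q-learning.

### 6.1 The Mean Head Takes Polynomial Time

Unless $c=1/A$, updating one action changes the Q-values of the others, so the usual monotonicity argument for optimism does not apply. We use the barrier instead. An action's accumulated update nearly stops falling once its probability is small, so $w(s)$ cannot fall far without the optimal action being tried.

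> **Theorem 3.** Take any MDP, any $B\ge H$, and any $c,\tau,T>0$. Put
> $$\kappa=cA,\qquad\lambda=\tau\big(2+\log(1+TH/\tau+T\kappa)\big),\qquad E=(3\kappa+2)H\lambda .$$
> The flow of the mean head satisfies $w_t\ge V^*-E$ on $[0,T]$, and
> $$\frac1T\int_0^T\big(J^*-\eta(\pi_t)\big)\,dt\ \le\ E+\frac{HS(B+E)}{cT}.$$

Since $\eta\le J\le J^*$, this bounds both the regularized and the unregularized suboptimality. For $B=H$ and a target error $\varepsilon\le1$, it suffices to take $T=O(H^2S/(c\varepsilon))$ and $\tau$ of order $\varepsilon/(H(1+cA))$, up to logarithms.

**Proof.** Let $q(s,a)=-\int_0^t m(s,a)\,dt'$, and let $\bar q(s)$ be its mean over actions. Then $\pi\propto e^{q/\tau}$, $w=B+\kappa\bar q$, and
$$Q=B+\kappa q+(\kappa-1)(\bar q-q). \tag{13}$$
Define a level $L_s<0$ for each state by
$$B+\kappa L_s=V^*(s)-\gamma E-(\kappa+2)\lambda.$$
We claim that no $q(s,a)$ reaches $L_s-2\lambda$ by time $T$. Suppose otherwise, and consider times up to the first such event. At these times,
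$$w(s)\ge B+\kappa L_s-2\kappa\lambda=V^*(s)-E. \tag{14}$$
Jensen's inequality gives $V_Q\ge w$, so $\mathcal TQ\ge Q^*-\gamma E$.

Take a pair with $q(s,a)\le L_s$, and let $R=\max_bq(s,b)-q(s,a)$. Then $-2\lambda\le\bar q(s)-q(s,a)\le R$. By (13), $Q(s,a)\le B+\kappa L_s+\kappa R+2\lambda$, and therefore
$$g(s,a)\le V^*(s)-Q^*(s,a)+\kappa(R-\lambda).$$
This has two consequences for such a pair.

- If $a$ is optimal and $R\le\lambda$, then $m(s,a)\le0$.
- If $R\ge\lambda$, then since $\pi(a|s)\le e^{-R/\tau}$,
$$m(s,a)\le e^{-R/\tau}\big(H+\kappa(R-\lambda)\big)\le e^{-\lambda/\tau}(H+\kappa\tau)\le\frac{\tau}{2T}.$$

An optimal action $a^*$ thus descends at speed at most $\tau/(2T)$ whenever it is below $L_s$. Hence $q(s,a^*)\ge L_s-\tau/2$. Any action below $L_s-\tau/2-\lambda$ then has $R\ge\lambda$ and obeys the same speed limit. So every action satisfies
$$q(s,a)\ge L_s-\lambda-\tau>L_s-2\lambda.$$
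This contradiction proves the claim, and (14) holds on all of $[0,T]$.

By (3) and (14), $J^*-\eta(\pi_t)\le E+H\sum_{s,a}m$. The time integral of $\sum_{s,a}m$ equals $\sum_s(B-w_T(s))/c$, which is at most $S(B+E)/c$. ∎

### 6.2 The Log-Partition Head Can Take Exponential Time

One might hope that a slow or very optimistic critic could stand in for the barrier. It cannot.

> **Theorem 4.** For every $B\ge1$ and integer $N\ge21$, there is an MDP with $14N+1$ states, two actions, $\gamma=1/2$, and episodes of length at most three, with the following property. For all $c,\tau>0$, the flow of the log-partition head satisfies $J(\pi_t)\le0.9\,J^*$ whenever
> $$1+Bt/\tau\ \le\ \exp\big(\min\{N/20-1,\ 10^{-6}/\tau\}\big). \tag{15}$$

To compare the heads, fix $c>0$ and $B\ge2$, and set $\tau=1/N$. On this MDP, the mean head has average suboptimality $O(\log N/N)$ by time $N^2$. The log-partition head loses at least a tenth of the optimal return until time $e^{\Omega(N)}$.

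**Proof.** Put $r_0=10^{-4}$ and $\beta=48r_0/B$. The MDP is as follows.

- Episodes start at a *root*. Action 1 pays $0$ and moves to one of $N$ *forks*, chosen uniformly. Action 2 pays $0.45r_0$. It then moves with probability $\beta$ to one of $12N$ *decoys*, chosen uniformly, and otherwise ends the episode.
- At a fork, action 1 pays $0$ and moves to that fork's own *dead end*. Action 2 pays $r_0$ and ends the episode.
- At dead ends and decoys, both actions pay $0$ and end the episode.

Thus $J^*=r_0/2$, and the uniform policy takes an optimal route with probability $1/4$. We will show that optimism about the dead ends holds the forks on the wrong action until their values undershoot, and that the decoys draw the root away at that moment.

*Reduced equations.* By symmetry, all forks share a critic value $X$, all dead ends a value $Z$, and all decoys a value $Y$. The policy at dead ends and decoys stays uniform. Let $p$ and $p_0$ be the probabilities of action 1 at a fork and at the root, with log-odds $\vartheta$ and $\Theta$. The occupancies of the root, a fork, a dead end and a decoy are
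$$\frac12,\qquad\frac{p_0}{4N},\qquad\frac{p_0p}{8N},\qquad\frac{(1-p_0)\beta}{48N}.$$
Introduce the clock $\ell$, with $\ell(0)=0$ and $d\ell/dt=p_0/(4N\tau)$, and let primes denote $d/d\ell$. Put $k=c\tau$ and $U=\Theta+e^\Theta-1$, which has the sign of $\Theta$. For this head $V_Q=w$, and the flow becomes
$$
\begin{aligned}
Z'&=-\tfrac12kpZ, & Y'&=-\frac{k\beta(1-p_0)}{12p_0}\,Y,\\
X'&=k\big(\tfrac12pZ+(1-p)r_0-\tau\,\mathrm{KL}-X\big), & \vartheta'&=2p(1-p)\big(\tfrac12Z-r_0-\tau\vartheta\big),\\
U'&=2N\big(X-0.9r_0-\beta Y-2\tau\Theta\big).
\end{aligned}
$$
Here $\mathrm{KL}$ is the fork policy's divergence from uniform. It is at most $\log(2\max\{p,1-p\})\le|\vartheta|/2$.

*Bounds on the logits.* Always $Y,Z\in[0,B]$. Returning to the clock $t$, the entropy term pulls $\vartheta$ toward zero and $p(1-p)\le e^{-|\vartheta|}$, so $d|\vartheta|/dt\le(B/\tau)e^{-|\vartheta|}$. Hence $e^{|\vartheta|}\le1+Bt/\tau$. In the window (15), this gives $\tau\,\mathrm{KL}\le r_0/100$, and so $X\in[-r_0/100,B]$. The same argument then gives $e^{|\Theta|}\le1+Bt/\tau$. Throughout the window, therefore,
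$$\tau|\vartheta|,\ \tau|\Theta|,\ \tau\,\mathrm{KL}\ \le\ r_0/100,\qquad \Theta\ge1-N/20. \tag{16}$$
All estimates below are made within the window.

*The forks stay wrong.* We claim that $p\ge1/3$ for
$$\ell\le\ell_1:=\frac{\max\{1,B/k\}}{2r_0}.$$
Since $\vartheta'\ge-0.505r_0$, we have $\vartheta>-\log2$ for $\ell\le1/(2r_0)$. For the other range, put $\xi=\frac k2\int p\,d\ell$, so that $Z=Be^{-\xi}$. From $(\vartheta+e^\vartheta)'\ge p(Z-2.02r_0)$ we get
$$\vartheta+e^\vartheta-1\ge\frac2k\big(B(1-e^{-\xi})-2.02r_0\xi\big).$$
The right side is concave in $\xi$ and nonnegative at both ends of $[0,B/(4r_0)]$. Since $\xi\le k\ell/2$, we have $\vartheta\ge0$ for $\ell\le B/(2kr_0)$. This proves the claim.

For $\ell\le\ell_1$, it follows that $Z\le Be^{-k\ell/6}$. Comparison in the equation for $X$ gives
$$Be^{-k\ell}-r_0/100\ \le\ X\ \le\ Be^{-k\ell/6}+2r_0/3.$$
Using $\beta Y\le48r_0$ and (16),
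$$Be^{-k\ell}-49r_0\ \le\ \frac{U'}{2N}\ \le\ Be^{-k\ell/6}-\frac{r_0}5-\beta Y. \tag{17}$$

*The root turns away.* Suppose, for a contradiction, that $\ell$ reaches $\ell_1$ within the window. Integrating the lower bound in (17) and using concavity again shows that $U>0$ for $0<k\ell\le B/(98r_0)$.

If $U$ stayed positive up to $k\ell=B/(4r_0)=12/\beta$, then $p_0\ge1/2$ and $Y\ge Be^{-k\beta\ell/12}$ on that interval. Integrating the upper bound in (17) to its endpoint would give
$$U\le\frac{2NB}{k}\big(6-12(1-e^{-1})\big)<0,$$
which is impossible. So $U$ has a zero $\ell_0$ with $B/(98r_0)\le k\ell_0\le B/(4r_0)$. In particular, $\ell_0\le\ell_1/2$.

For $\ell\ge\ell_0$ we have $Be^{-k\ell/6}\le Be^{-B/(588r_0)}\le r_0/10$, because $B/r_0\ge10^4$. By (17), $U'\le-Nr_0/5$ on $[\ell_0,\ell_1]$. This interval has length at least $1/(4r_0)$, so $U(\ell_1)\le-N/20$. Then $\Theta(\ell_1)<1-N/20$, contradicting (16).

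Hence $\ell<\ell_1$ and $p\ge1/3$ throughout the window. The return is
$$J(\pi_t)=\tfrac12p_0(1-p)r_0+0.45(1-p_0)r_0\le0.45r_0=0.9J^*.\qquad∎$$

### 6.3 Good Policies vs Accurate Values

For a plain table, the Q-values stay wrong exponentially longer than it takes to find a good policy. The flow is $\dot Q=-m$, with $B\ge H$, so $g\ge0$ initially. The Bellman error obeys
$$\dot g=-m+\gamma P\sum_a\pi m.$$
Viewed as a linear system in $g$ with time-varying coefficients, this has nonnegative off-diagonal entries, so $g$ stays nonnegative. Then $Q$ and $V_Q$ decrease. Also $Q$ dominates the fixed point of $\mathcal T$, which is nonnegative, so $g\le B$. Consequently
$$\frac{d}{dt}\frac1{\pi(a|s)}=\frac{\dot V_Q(s)-\dot Q(s,a)}{\tau\,\pi(a|s)}\le\frac B\tau,$$
and therefore
$$|Q_t(s,a)-Q_t(s,b)|\le\tau\log(A+Bt/\tau).$$
The table cannot show an action gap of size $\Delta$ before time $(\tau/B)(e^{\Delta/\tau}-A)$. By Theorem 3, its policies are near-optimal on average after polynomial time.

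## 7 Related Work

To our knowledge, the barrier in the Q-learning update and the path it produces have not been identified before. The following work is closest.

- **Equivalences.** Section 4 starts from the identity of Schulman, Chen and Abbeel (2017). O'Donoghue et al. (2016) write the dueling head with a general centering distribution, and recover actor-critic updates when that distribution is the current policy. Gummadi et al. (2022) place both kinds of update in one family. Wang et al. (2016) adopted mean subtraction for stability of optimization. Theorems 3 and 4 show that the choice of centering can separate polynomial from exponential time.

- **Interior-point methods.** The potential is due to Karmarkar (1984), and weighted centers are treated by Megiddo (1989). Ye (2005) and arXiv:2509.19800 apply barriers to the MDP linear program by design, and Agarwal et al. (2021) add one to the policy gradient objective. The inverse-slack policy is the inverse-gap weighting of Abe and Long (1999) and Foster and Rakhlin (2020). Here these objects arise from the squared Bellman error alone. Abernethy and Hazan (2016) found an equivalence in a similar spirit, between simulated annealing and path following with the entropic barrier.

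- **Dynamics of Q-learning.** Gopalan and Thoppe (2022) study sliding behavior under $\epsilon$-greedy exploration through differential inclusions, and Meyn (2023) proves stability under a modified Gibbs policy. Singh et al. (2026) bound the regret of Boltzmann Q-learning without optimism, using a logarithmically cooled temperature. Their bound approaches linear growth for small gaps. The fast and slow variables in Theorem 1 follow the two-timescale viewpoint of Borkar (1997).

- **Optimism.** Optimistic initialization was analyzed by Even-Dar and Mansour (2001). The last step of Theorem 3 charges regret to the total decrease of optimistic values, a standard device used, for example, by Efroni et al. (2019). The new step is (14), which keeps the values nearly optimistic without monotone updates.

- **Slow policy gradients.** Li et al. (2021) prove a lower bound of $S^{2^{\Omega(H)}}$ iterations for unregularized softmax policy gradients with exact values. We borrow their device of replicating states to slow learning. Their bound allows a uniform start distribution, which ours does not. Theorem 4 is exponential in $S$ at a fixed horizon, and it allows entropy regularization and an optimistic learned critic at any rate. Laroche and Tachet des Combes (2021) also examine how slowly on-policy updates recover from an early commitment.

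## 8 Conclusion

We asked what the value-fitting term of soft Q-learning does to the policy, and found that it supplies a logarithmic barrier whose weight is the overestimation. From an optimistic start and at low temperature, the sampled algorithm follows weighted centers of the MDP's linear program. Its Q-values act as a dual bound, and the information about which action is better lies in the policy. The parameterization that makes soft Q-learning a pure actor-critic method removes the barrier, at a cost that can be exponential. It remains open which value networks keep the path feasible, and what the algorithm does after feasibility is lost.
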